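\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\sstar}{s^\star}
\newcommand{\tstar}{t^\star}
\newcommand{\Bstar}{B^\star}

\title{Splitting Binary Words with Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every fixed $r \ge 2$, a binary word of length $n$ can be split into $r$ identical subsequences after $o(n)$ of its letters are deleted. Axenovich, Person and Puzynina~\cite{APP13} proved this with a bound of the form $n/\mathrm{polylog}(n)$, and left the true number of deletions open. We show that it is $\Theta(\log n)$ for every fixed $r \ge 10^5$. In contrast, $r = 2$ is known to require $\Omega(n^{1/3})$ deletions. For words whose letters are spread approximately uniformly, our logarithmic upper bound holds for every $r \ge 3$. The proof has a parallel in selective prediction with unequal blocks~\cite{LQ25}: we choose windows of varying lengths so that a letter count in each block determines the count in the next.
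\end{abstract}

\section{Introduction}\label{sec:intro}
In the \emph{tuplets problem}~\cite{APP13}, we are given a word of length $n$ and look for $r$ disjoint subsequences that all spell the same word. These are called twins when $r = 2$, triplets when $r = 3$, and $r$-tuplets in general. Every letter outside the $r$ subsequences is lost. How many letters must be lost on the worst binary word?

Axenovich, Person and Puzynina~\cite{APP13} proved that the loss is $o(n)$. Their proof uses a regularity lemma for words, and its sharpest form gives a loss of $O(n(\log\log n)^{2/3}/(\log n)^{1/3})$ for fixed $r$~\cite[Theorem~2 and Section~6.2]{APP13}. For twins, they also gave a word that forces a loss of $\Omega(\log n)$, and Bukh later raised this to $\Omega(n^{1/3})$ (see~\cite{GPR25}). To our knowledge, the order of the loss has not been determined for any $r \ge 2$, and no better upper bound has been published for $r \ge 3$.

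We determine this order when $r$ is a large constant. Although more subsequences must agree, the loss is exponentially smaller than it is for twins. Our contributions are the following:
\begin{itemize}[leftmargin=*]
    \item For every fixed $r \ge 10^5$, we prove that the worst-case loss on binary words is $\Theta(\log n)$.
    \item For every fixed $r \ge 3$, we prove an $O(\log n)$ bound on approximately uniform words, a class that contains Bukh's hard words for twins. This also improves the bound of~\cite{APP13} on arbitrary binary words.
    \item We show that a logarithmic loss is specific to the binary alphabet: $k$ letters force a loss of $\Omega(\log^{k-1} n)$ for every fixed $r \ge 2$.
\end{itemize}
The order of the loss on arbitrary binary words is not settled here for $2 \le r < 10^5$.

\subsection{Problem Formulation}

\begin{definition}[Loss]
    The loss $g_r(x)$ of a word $x$ is the least number of letters whose deletion leaves a word that can be partitioned into $r$ identical subsequences. We write $g_{r,k}(n)$ for the maximum of $g_r(x)$ over words of length $n$ on $k$ letters, and set $g_r(n) \coloneqq g_{r,2}(n)$.
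\end{definition}

Tuplets can be concatenated, so $g_r(xy) \le g_r(x) + g_r(y)$. A constant word of length $l$ has loss $l \bmod r$. For the remaining binary words, the next quantity measures how differently the two letters are distributed.

\begin{definition}[Discrepancy]
    Let $x \in \{0,1\}^n$ be non-constant. Let $N_c(t)$ count the occurrences of $c$ in $x_1 \cdots x_t$, and let $N_c \coloneqq N_c(n)$. The discrepancy of $x$ is
    \[
        \Delta(x) \coloneqq \max_{0 \le t \le n}\left|\frac{N_0(t)}{N_0} - \frac{N_1(t)}{N_1}\right|.
    \]
\end{definition}

Hidden constants are absolute unless a subscript shows what they depend on.

\subsection{Our Results}

\paragraph{A logarithmic upper bound.} Our main result needs no assumption on the word.

\begin{theorem}\label{thm:upper}
    For all $r \ge 10^5$ and $n \ge 2$, we have $g_r(n) = O(r\log n)$.
\end{theorem}

The common subsequence that we construct has only $O(\log n)$ runs. We cut the word into blocks. In each block, one group of the $r$ copies collects the zeros and the other collects the ones, and the groups trade letters in the next block. If the two groups have different sizes, the letter counts must grow or shrink by a prescribed factor at every boundary. We achieve these factors exactly by minimizing a weighted count of inversions, with growth on the left and decay on the right. The one difficulty is the central block, where some copies have to change groups. We show that this can fail only if that block is nearly a single run followed by another. In that case, the two runs serve as the center of a second construction, which always succeeds.

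\paragraph{Approximately uniform words.} If the discrepancy is small, the difficulty at the center does not arise and three copies are enough.

\begin{theorem}\label{thm:uniform}
    There is an absolute constant $\eps_0 > 0$ with the following property. For all integers $r \ge 3$ and $m \ge 1$, every non-constant $x \in \{0,1\}^n$ with $\Delta(x) \le \eps_0/(r+m)$ satisfies $g_r(x) = O(r(m + 2^{-m}n))$.
\end{theorem}

The choice $m = \lceil\log_2 n\rceil$ gives a loss of $O(r\log n)$. We draw two consequences, both proved in Appendix~\ref{sec:cor}. The first shows that the hypothesis $r \ge 3$ cannot be weakened. The second beats the bound of~\cite{APP13} by more than any power of $\log n$, including for the values of $r \ge 3$ that Theorem~\ref{thm:upper} misses.

\begin{corollary}\label{cor:separation}
    For infinitely many $n$, there is a word $x \in \{0,1\}^n$ with $\Delta(x) = O(n^{-1/3})$ such that $g_2(x) = \Omega(n^{1/3})$, while $g_r(x) = O_r(\log n)$ for every $r \ge 3$.
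\end{corollary}

\begin{corollary}\label{cor:all-r}
    For every $r \ge 3$, we have $g_r(n) = O_r\big(n \cdot e^{-\Omega_r((\log n)^{1/3})}\big)$.
\end{corollary}

\paragraph{Lower bounds.} The next theorem shows that Theorem~\ref{thm:upper} has the right dependence on $n$, and that it does not extend to three letters.

\begin{theorem}\label{thm:lower}
    For all $r \ge 2$ and $n \ge 1$, we have $g_r(n) \ge (r-1)\lfloor(\log_r n - 1)/2\rfloor$. Moreover, $g_{r,k}(n) = \Omega_{r,k}(\log^{k-1}n)$ as $n \to +\infty$, for every $k \ge 2$.
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give $g_r(n) = \Theta_r(\log n)$ for every $r \ge 10^5$.

\subsection{Related Work}
The closest earlier work is~\cite{APP13}. It introduced the scheme in which the copies take turns collecting each letter, and applied it to blocks of equal length inside a regular part of the word. The word with geometrically decreasing runs behind Theorem~\ref{thm:lower} is also from~\cite{APP13}, where the logarithmic lower bound is proved for twins and stated for all $r$. We claim no novelty for that bound, and include a proof to make the tight result self-contained. Related hard words for twins, including Bukh's, appear in~\cite{BR,GPR25}. Bukh and Zhou~\cite{BZ16} studied twins over large alphabets. Random binary words are much easier than worst-case ones: after earlier work in~\cite{HHNT}, He and Post~\cite{HP25} showed that two deletions almost always suffice for twins.

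Our approach resembles selective prediction~\cite{Drucker13,QV19}, where a forecaster chooses two adjacent windows of an arbitrary sequence and predicts the mean of the second from the mean of the first. Liu and Qiao~\cite{LQ25} showed that the blocks making up these windows need only be \emph{approximately uniform} in length. They use an exact identity for how a potential changes when a window is split unequally, and they merge blocks to make lengths comparable. Our proof has analogous steps, although it uses none of their theorems. In our setting, the count of a letter in one block has to predict its count in the next, up to a factor that the $r$ copies can realize. A different potential makes these predictions exact, and merging arguments keep the blocks near the center comparable. The proof of Corollary~\ref{cor:all-r} is an energy argument of the kind used in all of~\cite{Drucker13,APP13,QV19,LQ25}.

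Solving a two-step recurrence by minimizing a sum over consecutive pairs of points is a classical method, familiar from the Frenkel--Kontorova model~\cite{AL83} and from optimal quantization~\cite{Lloyd82}.

\section{Block Partitions}\label{sec:partitions}
\subsection{From Blocks to Tuplets}
Fix a non-constant word $x \in \{0,1\}^n$ and a parameter $\theta \in (0, 1/2]$. We replace $x$ by two measures $\nu_0, \nu_1$ on the real interval $[-1, n+1]$. On $(i-1, i)$, for $i \in [n]$, the density of $\nu_c$ is $1/N_c + \theta/n$ if $x_i = c$, and $\theta/n$ otherwise. On the two \emph{pads} $[-1,0]$ and $[n, n+1]$, both densities equal $\theta$. Thus each measure has a positive density and total mass $1 + 3\theta$. For every interval $J$,
\begin{equation}\label{eq:discrepancy}
    |\nu_0(J) - \nu_1(J)| \le 2\Delta(x).
\end{equation}

\begin{definition}[Block partition]
    A partition is a non-decreasing sequence $(t_j)_{j \in \mathbb{Z}}$ that tends to $-1$ as $j \to -\infty$ and to $n+1$ as $j \to +\infty$, together with letters $c_j \in \{0,1\}$ such that $c_{j+1} = 1 - c_j$. Its $j$-th block is $B_j \coloneqq [t_j, t_{j+1}]$, and has type $c_j$. Its $j$-th window is $W_j \coloneqq B_{j-1} \cup B_j$. If all blocks have positive length, we define
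    \[
        F_j(t) \coloneqq \frac{\nu_{c_j}([t_{j-1}, t])}{\nu_{c_j}(W_j)} \quad (t \in W_j),
    \]
    and call $\pi_j \coloneqq F_j(t_j)$ the share at $t_j$.
\end{definition}

Each $F_j$ is an increasing bijection from $W_j$ to $[0,1]$. The $j$-th run of the common subsequence will consist of letters $c_j$ from $W_j$. We cut $W_j$ into $r$ intervals of equal $\nu_{c_j}$-mass and give the $p$-th interval to the $p$-th copy. The next definition says that every copy finishes run $j$ before it starts run $j+1$.

\begin{definition}[Feasibility]
    Block $B_j$ is feasible if $F_j^{-1}(p/r) \le F_{j+1}^{-1}((p-1)/r)$ for every $p \in [r]$.
\end{definition}

Rounding such a fractional solution is routine, and is done in Appendix~\ref{sec:partitions-app}.

\begin{lemma}\label{lemma:rounding}
    Suppose that all blocks of a partition have positive length and are feasible, and that $t_{-M} \le 0$ and $t_M \ge n$ for some $M \ge 1$. Then $g_r(x) \le 2r(2M+1) + 3r\theta n$.
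\end{lemma}

We have two ways to verify feasibility. The first does not depend on the order of the letters inside the block.

\begin{lemma}\label{lemma:feasible}
    Block $B_j$ is feasible if either of the following holds: (1) $\pi_j \ge h/r \ge \pi_{j+1}$ for some integer $h$; (2) $F_j(t) \ge F_{j+1}(t) + 1/r$ for every $t \in [t_j, t_{j+1})$ at which $rF_{j+1}(t)$ is an integer.
\end{lemma}

\begin{proof}
    Fix $p \in [r]$, and let $s \coloneqq F_j^{-1}(p/r)$ and $t \coloneqq F_{j+1}^{-1}((p-1)/r)$. We always have $s \le t_{j+1}$ and $t \ge t_j$. Under (1), either $p \le h$ and $s \le t_j \le t$, or $p - 1 \ge h$ and $t \ge t_{j+1} \ge s$. Under (2), either $t \ge t_{j+1} \ge s$, or $F_j(t) \ge p/r$ and again $s \le t$.
\end{proof}

\subsection{Choosing the Blocks via a Potential}
For an interval $J$ and a letter $c$, define the \emph{inversion mass}
\[
    I_c(J) \coloneqq (\nu_{1-c} \times \nu_c)\big(\{(s,t) \in J^2 : s < t\}\big).
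\]
It counts the pairs in which the other letter comes before $c$. If $J$ ends where $J'$ begins, then
\begin{equation}\label{eq:split}
    I_c(J \cup J') = I_c(J) + I_c(J') + \nu_{1-c}(J)\,\nu_c(J')
    \qquad\text{and}\qquad
    I_0(J) + I_1(J) = \nu_0(J)\,\nu_1(J).
\end{equation}
The reason for using this potential is that its derivative with respect to a boundary is a prediction error.

\begin{lemma}\label{lemma:balance}
    Fix $a \le b$, a letter $c$, and $\omega, \omega' > 0$. The function $\phi(t) \coloneqq \omega I_{1-c}([a,t]) + \omega' I_c([t,b])$ has a unique minimizer $t$ on $[a,b]$, and it satisfies $\omega\nu_c([a,t]) = \omega'\nu_c([t,b])$. If $t' \in [a,b]$ and $J$ is the interval between $t$ and $t'$, then $\phi(t') - \phi(t) \le (\omega + \omega')\nu_0(J)\nu_1(J)$.
\end{lemma}

\begin{proof}
    Let $D(s) \coloneqq \omega\nu_c([a,s]) - \omega'\nu_c([s,b])$. By Fubini's theorem, $\phi(s') - \phi(s) = \int_s^{s'} D \,\mathrm{d}\nu_{1-c}$. The function $D$ is continuous and strictly increasing, and $D(a) \le 0 \le D(b)$. Hence $\phi$ is minimized exactly at the zero $t$ of $D$. The last claim holds because $|D| \le (\omega + \omega')\nu_c(J)$ on $J$.
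\end{proof}

We also need one-sided partitions.

\begin{definition}[Chains and costs]
    A chain ending at $s \in (-1, n+1]$ is a sequence $s = s_0 \ge s_1 \ge \cdots$ that tends to $-1$, with alternating types on its blocks $C_j \coloneqq [s_{j+1}, s_j]$. Weights $(\omega_j)$ are admissible if $\omega_0 = 1$ and $\omega_j \ge 1.0001^{|j|-1}$ for all $j$. The cost of a partition or a chain is the sum, over its blocks, of $\omega_j I_c(J)$, where $J$ is the $j$-th block and $c$ is its type.
\end{definition}

Blocks are allowed to be single points. Inserting such a block is a convenient way to shift the indices and types of the others. The next lemma is proved by compactness in Appendix~\ref{sec:partitions-app}.

\begin{lemma}\label{lemma:minimizer}
    For admissible weights, a partition of minimum cost exists. So does a chain of minimum cost, among those with a given endpoint and given types. Moreover: (1) all blocks of a minimizer have positive length; (2) for some $M = O(\log(1/\theta))$, every minimizing partition has $t_{-M} \le 0$ and $t_M \ge n$, and every minimizing chain has $s_M \le 0$; (3) if admissible weights increase pointwise to finite limits, then the minimum cost of a chain converges to the minimum cost for the limiting weights.
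\end{lemma}

By Lemma~\ref{lemma:balance}, every boundary of a minimizing partition satisfies
\begin{equation}\label{eq:balance}
    \omega_{j-1}\,\nu_{c_j}(B_{j-1}) = \omega_j\,\nu_{c_j}(B_j),
    \qquad\text{that is,}\qquad
    \pi_j = \frac{\omega_j}{\omega_{j-1} + \omega_j}.
\end{equation}
The same relation holds between any two adjacent blocks of a minimizing chain. We can therefore prescribe the shares by choosing the weights, whatever the word is.

\section{Upper Bounds}\label{sec:upper}
\subsection{Special Case: Approximately Uniform Words}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
    Let $\theta \coloneqq 2^{-m}$ and $\Delta \coloneqq \Delta(x)$. Take a minimizing partition for the weights $\omega_j = \omega_{-1-j} = (r-1)^j$, $j \ge 0$, and let $M = O(m)$ be as in Lemma~\ref{lemma:minimizer}. We choose $\eps_0$ small enough that $M\Delta \le 1/100$ and $\Delta \le 1/(40r)$. By~\eqref{eq:balance}, the share $\pi_j$ equals $1/r$ for $j < 0$, equals $1/2$ for $j = 0$, and equals $1 - 1/r$ for $j > 0$. Lemma~\ref{lemma:feasible}(1) shows that all blocks other than $B_{-1}$ and $B_0$ are feasible. By Lemma~\ref{lemma:rounding}, it remains to treat these two.

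    \paragraph{The two central blocks are large.} Let $l_j \coloneqq \max\{\nu_0(B_j), \nu_1(B_j)\}$. For $j \ge 1$, \eqref{eq:discrepancy} and~\eqref{eq:balance} give $l_j \le l_{j-1}/2 + 2\Delta$, and so $l_j \le 2^{-j}l_0 + 4\Delta$. Likewise, $l_{-1-j} \le 2^{-j}l_{-1} + 4\Delta$ and $|l_0 - l_{-1}| \le 2\Delta$. The blocks $B_{-M}, \ldots, B_{M-1}$ cover $[0,n]$, so $1 \le 2(l_{-1} + l_0) + 8M\Delta$. It follows that $l_{-1}, l_0 \ge 0.22$, and that both measures give mass at least $1/5$ to both central blocks.

    \paragraph{The two central blocks are feasible.} Let $t$ lie in a central block, and let $X$ and $Y$ be the fractions of its two masses that lie before $t$. By~\eqref{eq:discrepancy},
    \[
        |X - Y| \le \frac{2\Delta + 2\Delta}{1/5} \le \frac{1}{2r}.
    \]
    Let $X$ be the fraction for the letter that is the type of the block. We check Lemma~\ref{lemma:feasible}(2).
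    \begin{itemize}[leftmargin=*]
        \item \textbf{Block $B_{-1}$.} Here $F_{-1}(t) = 1/r + (1 - 1/r)X$ and $F_0(t) = Y/2$. If $F_0(t) = h/r$, we need $X \ge h/(r-1)$. This is clear for $h = 0$. For $h \ge 1$, it follows from
        \[
            Y - \frac{h}{r-1} = \frac{h(r-2)}{r(r-1)} \ge \frac{1}{2r}.
        \]
        \item \textbf{Block $B_0$.} Here $F_0(t) = (1+X)/2$ and $F_1(t) = (1 - 1/r)Y$. If $F_1(t) = h/r$ and $t < t_1$, then $h \le r - 2$, and we need $X \ge 2(h+1)/r - 1$. This follows from
        \[
            Y - \left(\frac{2(h+1)}{r} - 1\right) = \frac{(r-1-h)(r-2)}{r(r-1)} \ge \frac{1}{2r}. \qedhere
        \]
    \end{itemize}
\end{proof}

\subsection{Structure of an Infeasible Center}\label{sec:structure}
We turn to Theorem~\ref{thm:upper}. From now on, $r \ge 10^5$, the word $x$ is any non-constant binary word, and $\theta = 1/n$. Fix a fast rate $\rho$ and a slow rate $\sigma$ with
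\[
    \rho \in [1.004,\, 1.005], \qquad \sigma \in [1.0001,\, 1.00015], \qquad \frac{r}{1+\rho},\ \frac{r}{1+\sigma} \in \mathbb{Z}.
\]
These exist because $1/(1+\rho)$ and $1/(1+\sigma)$ each range over an interval longer than $10^{-5}$.

Our first attempt is a minimizing partition $(B_j)$ for the weights $\rho^{|j|}$, where the minimum is also taken over the two assignments of types. By~\eqref{eq:balance}, its shares are $1/(1+\rho)$ for $j \le 0$ and $\rho/(1+\rho)$ for $j \ge 1$. By Lemma~\ref{lemma:feasible}(1), every block other than $B_0$ is feasible.

In this subsection and the next, \emph{we assume that $B_0$ is not feasible}. After swapping the names of the letters if necessary, $B_0$ has type $1$. We multiply $\nu_0$ and $\nu_1$ by constants so that $\nu_0(B_0) = \nu_1(B_0) = 1$. This multiplies all costs by the same factor, and changes no minimizer and no function $F_j$. Let
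\[
    X(t) \coloneqq \int_{t_0}^{t}\mathrm{d}\nu_0, \qquad Y(t) \coloneqq \int_{t_0}^{t}\mathrm{d}\nu_1,
\]
so that both are negative for $t < t_0$. By~\eqref{eq:balance}, we have $\nu_1(B_{-1}) = \nu_0(B_1) = 1/\rho$. Write the cost of the partition as $L + I_1(B_0) + R$, where $L$ and $R$ come from the negative and the positive indices. Set $\delta \coloneqq 0.005$.

The next lemma shows that $B_0$ is nearly a run of zeros followed by a run of ones. It also shows that the cost on the left has the same order as the cost of $B_0$, and that what precedes $B_0$ is nearly a run of ones.

\begin{lemma}\label{lemma:structure}
    The following hold: (1) some $z \in B_0$ satisfies $X(z) - Y(z) \ge 1 - \delta$, so that $X(z) \ge 1 - \delta$ and $Y(z) \le \delta$; (2) $90 \le L \le 755$; (3) the point $\tau \in B_{-1}$ with $Y(\tau) = -1/3$ satisfies $X(\tau) \ge -0.04$.
\end{lemma}

\begin{proof}
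    On $B_0$, we have $F_0 - F_1 = (1/\rho + Y - X)/(1 + 1/\rho)$. By Lemma~\ref{lemma:feasible}(2), this is less than $1/r$ at some $z \in B_0$. Hence $X(z) - Y(z) \ge 1/\rho - 2/r \ge 1 - \delta$, which proves (1). By~\eqref{eq:split},
    \[
        I_1(B_0) \ge X(z)(1 - Y(z)) \ge X(z) - Y(z) \ge 1 - \delta
        \qquad\text{and}\qquad
        I_0(B_0) \le \delta.
    \]
    The other claims come from comparing the minimizer with three modified partitions.

    \paragraph{Inserting two blocks.} Keep the blocks of positive index. Use $\{t_1\}$, $B_0$ and $\{t_0\}$ as the blocks of indices $0$, $-1$ and $-2$, and move each $B_j$ with $j < 0$ to index $j - 2$. Then $B_0$ receives type $0$ and all other old blocks keep their types. The new cost is $\rho^2L + \rho I_0(B_0) + R$. Minimality gives $(\rho^2 - 1)L \ge 1 - \delta - \rho\delta$, so $L \ge 90$.

    \paragraph{Merging three blocks.} Use $B_{-1} \cup B_0 \cup B_1$ as a central block of type $0$, and move every other index one step towards zero. Consider a one that precedes a zero in the merged block. Either both are in $B_{-1}$, or both are in $B_1$, or the one is in $W_0$ and the zero is in $W_1$. Hence the merged block has inversion mass at most $I_0(B_{-1}) + I_0(B_1) + 4$, and the new cost is at most $(L+R)/\rho + 4$. Minimality gives $(1 - 1/\rho)(L + R) \le 3 + \delta$, so $L \le 755$. This proves (2).

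    \paragraph{Sliding the center.} Let $\xi \coloneqq -X(\tau)$. Move $t_0$ to $\tau$ and $t_1$ to $z$. By Lemma~\ref{lemma:balance}, the first move alone raises the cost by at most $(1+\rho)\xi/3$, and the second alone raises it by at most $(1+\rho)\delta$. Only the central term of the cost involves both boundaries. By~\eqref{eq:split}, the change under both moves is the sum of the two separate changes and
    \[
        I_1([\tau, z]) - I_1([t_0, z]) - I_1([\tau, t_1]) + I_1([t_0, t_1]) = -\xi(1 - Y(z)) \le -(1-\delta)\xi.
    \]
    Minimality gives $0.995\,\xi \le 2.005\,(\xi/3 + \delta)$, so $\xi \le 0.04$. This proves (3).
\end{proof}

\subsection{A New Chain on Each Side}
We now build a second partition whose central block has type $0$, which agrees with the order of the two runs in $B_0$. Define $\sstar, \tstar \in B_0$ by
\[
    X(\sstar) = 0.1 \qquad\text{and}\qquad Y(\tstar) = 0.9.
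\]
Then $\sstar < z < \tstar$, and the new central block will be $\Bstar \coloneqq [\sstar, \tstar]$.

We need a chain ending at $\sstar$ whose last block contains a moderate mass of zeros. With the fast rate this mass may be too large, and with the slow rate it may be too small. We therefore use the slow rate far from the center and the fast rate near it, and choose where to change rates.

\begin{lemma}\label{lemma:chain}
    There is a chain $(C_i)$ ending at $\sstar$, with $C_0$ of type $1$, such that: (1) it is a minimizer for some admissible weights; (2) from left to right, the shares at its boundaries $\ldots, s_2, s_1$ are non-increasing and lie in $\{1/(1+\sigma), 1/(1+\rho)\}$; (3) $0.1 \le \nu_0(C_0) \le 0.89$.
\end{lemma}

\begin{proof}
    For $\beta \in \{0, 1, 2, \ldots\}$, let $V_\beta$ be the minimum cost of a chain ending at $\sstar$, with $C_0$ of type $1$, under the weights
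    \[
        \omega_i \coloneqq \rho^{\min\{i, \beta\}}\sigma^{\max\{i - \beta, 0\}}.
    \]
    Let $V_\infty$ be the minimum under the weights $\rho^i$. We have $V_\beta \le V_{\beta+1} \le \rho V_\beta$, and $V_\beta \to V_\infty$ by Lemma~\ref{lemma:minimizer}(3).

    \paragraph{Choosing $\beta$.} The chain with blocks $[t_0, \sstar], B_{-1}, B_{-2}, \ldots$ shows that $V_\infty \le 1 + L \le 756$. Conversely, take a chain of cost $V_\infty$ and replace each $s_i$ by $\min\{s_i, t_0\}$. This does not increase its cost. In our first partition, use $\{t_0\}$ as the block of index $-1$ and the blocks of this truncated chain at indices $-2, -3, \ldots$. The types agree, so minimality gives $L \le \rho^2V_\infty$. Hence $V_\infty > 20$.

    Let $\beta$ be the least integer with $V_\beta \ge 20$. Let $(C_i)$ be a minimizing chain for this $\beta$, and let $V \coloneqq V_\beta$. The share at $s_i$ is $1/(1+\sigma)$ for $i > \beta$ and $1/(1+\rho)$ for $1 \le i \le \beta$. This proves (1) and (2).

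    Let $\kappa \coloneqq \max_i \omega_{i+1}/\omega_i$. If $\beta = 0$, then $\kappa = \sigma$ and $V \le 756$. If $\beta \ge 1$, then $\kappa = \rho$ and $V \le 20\rho$. In both cases,
    \begin{equation}\label{eq:price}
        (\kappa^2 - 1)V < \frac14
        \qquad\text{and}\qquad
        (1 - \sigma^{-2})V > 0.003.
    \end{equation}
    The first inequality limits the price of inserting two blocks, and the second guarantees a saving from removing two.

    \paragraph{The last block is not too large.} Suppose that $\nu_0(C_0) > 0.89$, so that $X(s_1) < -0.79$. By Lemma~\ref{lemma:structure}(3), the point $\tau$ lies in $C_0$. It splits $C_0$ into $C' \coloneqq [s_1, \tau]$ and $C'' \coloneqq [\tau, \sstar]$, with $\nu_0(C') \ge 3/4$ and $\nu_1(C'') \ge 1/3$. By~\eqref{eq:split}, we have $I_1(C') + I_1(C'') \le I_1(C_0) - 1/4$. In the chain with blocks $C'', \{\tau\}, C', C_1, C_2, \ldots$, both $C'$ and $C''$ have type $1$, and no index has increased by more than two. Its cost is therefore at most $\kappa^2(V - 1/4)$. By~\eqref{eq:price} this is less than $V$, a contradiction.

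    \paragraph{The last block is not too small.} Suppose that $\nu_0(C_0) < 0.1$. Then $s_1 > t_0$, so $\nu_1(C_0) \le Y(z) \le \delta$. Lemma~\ref{lemma:balance}, applied at $s_1$ and at $s_2$, gives
    \[
        \nu_1(C_1) \le \nu_1(C_0) \le \delta
        \qquad\text{and}\qquad
        \nu_0(C_2) \le \nu_0(C_1).
    \]
    Thus $Y(s_2) \ge -\delta$ and $s_2 > \tau$. By Lemma~\ref{lemma:structure}(3), we get $\nu_0(C_1 \cup C_0) \le 0.14$. The merged block $C \coloneqq C_2 \cup C_1 \cup C_0$ then has $\nu_0(C) \le 0.28$, and
    \[
        I_1(C) \le I_1(C_2) + \nu_0(C)\,\nu_1(C_1 \cup C_0) \le I_1(C_2) + 0.0028.
    \]
    Since $\omega_{i-2} \le \sigma^{-2}\omega_i$, the chain with blocks $C, C_3, C_4, \ldots$ has cost at most $\sigma^{-2}V + 0.0028$. By~\eqref{eq:price} this is less than $V$, again a contradiction.
\end{proof}

\subsection{The General Case}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
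    Constant words have loss less than $r$, so let $x$ be non-constant. If the block $B_0$ of Section~\ref{sec:structure} is feasible, then Lemmas~\ref{lemma:rounding} and~\ref{lemma:minimizer} give $g_r(x) = O(r\log n)$. Suppose that it is not.

    \paragraph{The second partition.} Lemma~\ref{lemma:chain} gives blocks to the left of $\Bstar$. For the right side, reverse time and swap the two letters. This preserves inversion masses and types, and sends $(X,Y)$ to $(1-Y, 1-X)$. In particular, it preserves the minimality of the first partition and the inequality in Lemma~\ref{lemma:structure}(1), from which the later claims were derived. It also exchanges $\sstar$ and $\tstar$. Hence the mirror image of Lemma~\ref{lemma:chain} gives blocks to the right of $\Bstar$. Under this reflection, a share $\pi$ becomes $1 - \pi$.

    Both neighbors of $\Bstar$ have type $1$, so giving $\Bstar$ index $0$ and type $0$ produces a partition. Below, $F_j$ and $\pi_j$ refer to this partition. Let $\alpha$ be the $\nu_0$-mass of the left neighbor of $\Bstar$, and let $\alpha'$ be the $\nu_1$-mass of its right neighbor. With $u \coloneqq \nu_0(\Bstar)$ and $v \coloneqq \nu_1(\Bstar)$, we have
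    \[
        \alpha, \alpha' \in [0.1,\, 0.89] \qquad\text{and}\qquad u, v \in [0.895,\, 0.9].
    \]
    Since $0.89\rho \le 0.895$, the two central shares satisfy
    \[
        0.1 \le \pi_0 = \frac{\alpha}{\alpha + u} \le \frac{1}{1+\rho}
        \qquad\text{and}\qquad
        \frac{\rho}{1+\rho} \le \pi_1 = \frac{v}{v + \alpha'} \le 0.9.
    \]

    \paragraph{The outer blocks are feasible.} By Lemma~\ref{lemma:chain}(2) and its mirror image,
    \[
        \cdots \ge \pi_{-2} \ge \pi_{-1} \ge \frac{1}{1+\rho} \ge \pi_0
        \qquad\text{and}\qquad
        \pi_1 \ge \frac{\rho}{1+\rho} \ge \pi_2 \ge \pi_3 \ge \cdots.
    \]
    Every term here, except possibly $\pi_0$ and $\pi_1$, is a multiple of $1/r$. So Lemma~\ref{lemma:feasible}(1) applies to every block other than $\Bstar$.

    \paragraph{The central block is feasible.} For $t \in [\sstar, z]$, we have $F_0(t) \ge \pi_0 \ge 0.1$ and $F_1(t) \le \delta/v < 0.01$. For $t \in [z, \tstar]$, we have $F_0(t) \ge 1 - \delta/u > 0.99$ and $F_1(t) \le \pi_1 \le 0.9$. Thus $F_0 - F_1 \ge 0.09 \ge 1/r$ throughout $\Bstar$, and Lemma~\ref{lemma:feasible}(2) applies.

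    Both chains are minimizers for admissible weights. By Lemma~\ref{lemma:minimizer}, their blocks have positive length and reach the pads within $O(\log n)$ steps. Lemma~\ref{lemma:rounding} now gives $g_r(x) = O(r\log n)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We use segments of geometrically decreasing lengths, as in~\cite{APP13}. They force all copies to advance together, because a copy that skips a segment cannot make up for it later.

\begin{lemma}\label{lemma:sync}
    Let $m \ge 1$ and split the alphabet into two classes. Let $x = R_0R_1 \cdots R_{m+1}$, where $R_i$ uses only the first class for even $i$, and only the second for odd $i$. Suppose that $R_i$ has length $l_i = r^{2m+1-i} - 1$ for $1 \le i \le m+1$. Then $g_r(x) \ge \min\{r^m - 1, \sum_{i=1}^{m}g_r(R_i)\}$.
\end{lemma}

\begin{proof}
    Consider $r$-tuplets that lose fewer than $r^m - 1$ letters. We show by induction on $i \in \{0, \ldots, m\}$ that all copies take the same number of letters from $R_i$. Their restrictions to each of these segments are then identical words, which proves the lemma.

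    By the induction hypothesis, all copies spell the same word $w$ inside $R_i \cdots R_{m+1}$. Let $a$ be the length of the longest prefix of $w$ that uses only the class of $R_i$. No copy takes more than $a$ letters from $R_i$. Suppose that some copy takes fewer. Its next letter is then in the class of $R_i$, so it takes nothing from $R_{i+1}$. Hence $w$ has at most $S \coloneqq l_{i+3} + l_{i+5} + \cdots$ letters from the other class. Since $S \le \sum_{e=m}^{2m-i-1}r^e$, the number of letters lost from that class is at least
    \[
        l_{i+1} + S - rS \ge (r^{2m-i} - 1) - (r^{2m-i} - r^m) = r^m - 1.
    \]
    This is a contradiction, so every copy takes exactly $a$ letters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
    Let $m \coloneqq \lfloor(\log_r n - 1)/2\rfloor$, which we may assume is positive. Since $l_1 + \cdots + l_{m+1} < r^{2m+1} \le n$, we can choose the length of $R_0$ so that $x$ has length $n$.

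    For $k = 2$, each $R_i$ is constant, and $g_r(R_i) = r - 1$ for $i \ge 1$. As $r^m - 1 \ge (r-1)m$, Lemma~\ref{lemma:sync} gives $g_r(n) \ge (r-1)m$. For $k \ge 3$, we use induction on $k$. Let the second class have $k-1$ letters, and let each $R_i$ with odd $i$ be a worst-case word over that class. There are $\Omega_r(\log n)$ odd indices $i \le m$, and each has $l_i \ge r^m - 1 = \Omega_r(\sqrt{n})$. Each therefore contributes $\Omega_{r,k}(\log^{k-2}n)$ to the sum in Lemma~\ref{lemma:sync}, and the bound follows.
\end{proof}

\section{Discussion}\label{sec:discussion}
The main question left open is whether $g_r(n) = \Theta_r(\log n)$ for every $r \ge 3$. We use the size of $r$ to find two rates that are close to $1$ and well separated from each other. We have not optimized the constant $10^5$, but this approach cannot reach $r = 3$, where the only available growth rate is $2$. By Theorem~\ref{thm:uniform}, a counterexample for triplets would need discrepancy $\Omega(1/\log n)$.

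When $r$ grows with $n$, our bounds differ by a factor of order $\log r$. The special case uses the growth rate $r - 1$, while the general case uses rates close to $1$. Removing this factor from the upper bound would probably require a transition between the two.

Finally, the loss is $o(n)$ over any fixed alphabet of $k \le r$ letters~\cite{APP13}. Is the $\Omega(\log^{k-1}n)$ bound of Theorem~\ref{thm:lower} tight once $r$ is large in terms of $k$? With three or more letters, each boundary would have to satisfy several balance equations at once, so Lemma~\ref{lemma:balance} has no direct analogue.

\appendix

\section{Proofs of Corollaries}\label{sec:cor}
\subsection{Proof of Corollary~\ref{cor:separation}}
We use the following known fact (\cite[Lemma~3.1]{BR}, as restated in~\cite[Section~5]{GPR25}). If a binary word has $h$ runs whose lengths are odd and decrease by at least $d$ at each step, then its loss for twins is at least $\min\{h, d\}$.

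\begin{proof}
    For even $h$, let $x$ be Bukh's word, whose run lengths are $h^2 + 1, (h-1)h + 1, \ldots, h + 1$. Then $n = \Theta(h^3)$, and the fact above gives $g_2(x) \ge h = \Omega(n^{1/3})$. Since the runs alternate and decrease in length, $|N_0(t) - N_1(t)| \le h^2 + 1$ for all $t$. Both $N_0$ and $N_1$ are $\Theta(h^3)$, so $\Delta(x) = O(1/h) = O(n^{-1/3})$. For fixed $r \ge 3$ and large $h$, Theorem~\ref{thm:uniform} applies with $m = \lceil\log_2 n\rceil$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:all-r}}
\begin{proof}
    We may assume that $\eps_0 \le 1$. Let $m \coloneqq \lceil(\log n)^{1/3}\rceil$, $\Delta_0 \coloneqq \eps_0/(r+m)$ and $\gamma \coloneqq \Delta_0^2/4 \le 1/4$. Start with the whole word as one piece. While some non-constant piece has discrepancy above $\Delta_0$, split it after a prefix that attains its discrepancy.

    To count the splits, give a piece with $N_0$ zeros and $N_1$ ones the energy $(N_0N_1)^{(1-\gamma)/2}$. Suppose that the prefix in a split has fractions $a$ and $b$ of the zeros and the ones, so that $(a-b)^2 > 4\gamma$. Let $A \coloneqq \sqrt{ab}$ and $B \coloneqq \sqrt{(1-a)(1-b)}$. By the Cauchy--Schwarz inequality,
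    \[
        (A + B)^2 \le (a + 1 - b)(b + 1 - a) \le 1 - 4\gamma.
    \]
    The split therefore multiplies the energy of the piece by
    \[
        A^{1-\gamma} + B^{1-\gamma} \le 2^{\gamma}(A+B)^{1-\gamma} \le e^{0.7\gamma - 1.5\gamma} \le 1 - \gamma/2.
    \]
    A non-constant piece has energy at least $1$, so each split lowers the total energy by at least $\gamma/2$. The initial energy is at most $n^{1-\gamma}$. Hence we end with $O(n^{1-\gamma}/\gamma)$ pieces.

    Each final piece is either constant or covered by Theorem~\ref{thm:uniform}. Adding their losses gives $g_r(n) = O(rm\,n^{1-\gamma}/\gamma + r2^{-m}n)$. The claim follows from $\gamma = \Theta_r((\log n)^{-2/3})$.
\end{proof}

\section{Proofs for Section~\ref{sec:partitions}}\label{sec:partitions-app}
\subsection{Proof of Lemma~\ref{lemma:rounding}}
\begin{proof}
    Write $\nu_c = \lambda_c/N_c + \mu$, where $\lambda_c$ is Lebesgue measure on the cells $[i-1,i]$ with $x_i = c$, and $\mu$ has total mass $3\theta$. For $|j| \le M$ and $p \in [r]$, let $E_{j,p} \coloneqq [F_j^{-1}((p-1)/r), F_j^{-1}(p/r)]$. With $c = c_j$, the number of cells of letter $c$ contained in $E_{j,p}$ is at least
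    \[
        \lambda_c(E_{j,p}) - 2
        = \frac{N_c\,\nu_c(W_j)}{r} - N_c\,\mu(E_{j,p}) - 2
        \ge \frac{\lambda_c(W_j)}{r} - N_c\,\mu(W_j) - 2.
    \]
    Let $a_j$ be the minimum of these cell counts over $p$, and give $a_j$ of the cells in $E_{j,p}$ to copy $p$. Windows with the same letter have disjoint interiors, so no position is used twice. By feasibility, $E_{j,p}$ ends no later than $E_{j+1,p}$ begins. Thus every copy spells $c_{-M}^{a_{-M}} \cdots c_M^{a_M}$.

    For each letter $c$, the windows with $c_j = c$ and $|j| \le M$ cover $[t_{-M}, t_M] \supseteq [0,n]$. Summing the bound above gives $r\sum_j a_j \ge n - 3r\theta(N_0 + N_1) - 2r(2M+1)$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:minimizer}}
\begin{proof}
    Putting everything into the block of index $0$ costs at most $(1 + 3\theta)^2 \le 7$. So we only need to consider partitions and chains of cost at most $7$.

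    Consider such a chain, and suppose that $C_j$ meets the left pad in an interval of length $l_j$. That interval has inversion mass $\theta^2l_j^2/2$ for either type, so $l_j \le \theta^{-1}\sqrt{14/\omega_j}$. Summing over $j \ge i$ gives
    \begin{equation}\label{eq:decay}
        \min\{s_i + 1, 1\} = O\big(\theta^{-1} \cdot 1.0001^{-i/2}\big),
    \end{equation}
    uniformly over all admissible weights. The same bound holds at both ends of a partition. This proves (2).

    Now take a sequence of chains or partitions of cost at most $7$, under admissible weights that converge pointwise. By a diagonal argument, along a subsequence the types are fixed and every boundary converges. By~\eqref{eq:decay}, the limit is again a chain or a partition. Inversion mass is continuous in the endpoints, so Fatou's lemma shows that the cost of the limit, under the limiting weights, is at most the lower limit of the costs. With fixed weights and a minimizing sequence, this proves that minimizers exist. With minimizers for increasing weights, it proves (3).

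    Finally, some block of a minimizer has positive length. By Lemma~\ref{lemma:balance} and the positivity of both densities, so do its neighbors. This proves (1).
\end{proof}

\end{document}
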